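# The Burn-in of Dependent Learning: A Three-Halves Law for the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with the square loss from a stationary $\beta$-mixing sequence. Past a burn-in, dependence is known to affect the rate only through a variance term. We determine how long this burn-in has to be.

Let $\tau$ be the mixing time, let $\sigma^2$ and $B^2$ be the long-run variance and the second moment of the noise-class interaction, and let $D=d+\log(1/\delta)$ for a class of dimension $d$. We construct an estimator with excess risk of order $\sigma^2D/n+B^2(\tau D/n)^3$. It reaches the mixing-free rate $\sigma^2D/n$ after order $\tau^{3/2}(B/\sigma)D$ samples, and we prove that no estimator does so sooner in the worst case. Empirical risk minimization needs order $\tau^2(B/\sigma)^2D$ samples.

The lower bounds hold for data with a finite range of dependence. The upper bound needs only two moments of the noise-class interaction and polylogarithmic decay of the mixing coefficients, and it extends to general convex or realizable classes. Its main ingredient is a nonlinear multiscale filter for the partial sums of the data.

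## 1 Introduction

The standard treatment of dependent data in learning theory cuts the sample into nearly independent blocks [Yu, 1994], which divides the sample size by the block length. Ziemann, Tu, Pappas and Matni [2023, 2024] showed that for the square loss this deflation is transient. After a burn-in, the leading term in the error of empirical risk minimization (ERM) involves only the complexity of the class and a variance.

This moves the cost of dependence into the burn-in, and raises three questions.

1. For a $d$-dimensional sub-Gaussian class and block length $k$, the burn-in of Ziemann et al. [2024] is of order $k^2(B/\sigma)^2D$. Is the square necessary?
2. Their variance is computed over one block. It can exceed the long-run variance by a factor nearly as large as the mixing time. When does the long-run variance itself take over?
3. Their block length must satisfy $n\beta(k)\le\delta k$. Together with $n\gtrsim k^2$, this excludes $\beta(t)\asymp t^{-b}$ for $b<1$. Is deflation unavoidable there?

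A heuristic calculation for the mean suggests an answer to the first two. In the spirit of Gordin [1969], write $V_t=\mu+M_t+h_t-h_{t-1}$. Here $M$ is a martingale difference sequence of variance $\sigma^2$, and $h$ has size $\tau B$ and decorrelates in time $\tau$. The sample mean retains the boundary term $(h_n-h_0)/n$, while a mean with triangular weights averages this term over $n/\tau$ nearly independent values. The respective errors are

$$
\frac{\sigma}{\sqrt n}+\frac{B\tau}{n}
\qquad\text{and}\qquad
\frac{\sigma}{\sqrt n}+B\Big(\frac{\tau}{n}\Big)^{3/2}. \tag{1.1}
$$

This calculation needs light tails and fast mixing. Without them, $h$ need not exist in $L^2$. We show that a nonlinear estimator still attains the second expression in (1.1), that it can be used for learning over a class, and that the resulting burn-in is optimal.

### 1.1 Contribution

We observe $Z_{1:n}$, where $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is stationary. The covariates lie in a standard Borel space and the targets in a separable Hilbert space. The class $\mathscr F\subset L^2(\mathsf P_X)$ has finite diameter, and $\|\cdot\|$ denotes its $L^2$ norm.

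Let $f_\star$ minimize $R(f)=\mathbf E|f(X)-Y|^2$ over $\mathscr F$, and set $W_t=Y_t-f_\star(X_t)$. We assume that $\mathscr F$ is either convex or realizable ($\mathbf E[W_t\mid X_t]=0$). In both cases

$$
\|f-f_\star\|^2\le R(f)-R(f_\star),\qquad f\in\mathscr F. \tag{1.2}
$$

The noise is described by two numbers. For all $g\in\mathscr F-\mathscr F$,

$$
\mathbf E\langle W,g(X)\rangle^2\le B^2\|g\|^2,\qquad
\limsup_{m\to\infty}\frac1m\mathbf V\Big(\sum_{t=1}^m\langle W_t,g(X_t)\rangle\Big)\le\sigma^2\|g\|^2. \tag{N}
$$

The dependence is described by an integer $\tau$ such that

$$
\beta(t)\le\big(1+\log(t/\tau)\big)^{-250},\qquad t\ge\tau. \tag{M}
$$

The exponent has not been optimized. Geometric mixing $\beta(t)\le e^{-t/\tau_0}$ implies (M) with $\tau\asymp\tau_0$. So does $\beta(t)\le(\tau_0/t)^b$ for any $b>0$, with a constant depending on $b$.

**Informal version of Corollary 3.1 and Theorem 3.2.** *For classes of dimension $d$ and $n\gtrsim\tau D$, there is an estimator with*

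$$
R(\widehat f)-R(f_\star)\lesssim\frac{\sigma^2D}{n}+B^2\Big(\frac{\tau D}{n}\Big)^3 .
$$

*For $\sigma\ll B\sqrt\tau$, the smallest sample size at which any estimator can guarantee the rate $\sigma^2D/n$ is of order $n_\star$, while ERM needs at least order $n_{\mathsf{erm}}$, where*

$$
n_\star\triangleq\tau^{3/2}\,\frac B\sigma\,D,\qquad
n_{\mathsf{erm}}\triangleq\tau^2\,\frac{B^2}{\sigma^2}\,D. \tag{1.3}
$$

The regime $\sigma\ll B\sqrt\tau$ is exactly the one in which $\sigma^2D/n$ improves on the deflated rate $\tau B^2D/n$. There, the quadratic burn-in is necessary for ERM but not for the learning problem. At fixed confidence, the optimal burn-in is the same for $\tau$-dependent data as for data that mix only polylogarithmically.

Our estimator is information-theoretic. It is given the parameters in the bound and the $L^2$ distances within $\mathscr F$. Similar side information is used for independent data by Bartl and Mendelson [2025] and Mendelson [2026].

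### 1.2 Proof Outline

Most of the work concerns the mean of one real sequence.

- Condition (N) constrains the variance of sums only at infinite horizon. Lemma 2.1 shows that it also bounds their truncated variance at every finite horizon. The proof lengthens the horizon and lowers the frequency of a characteristic function together, with summable losses.
- We replace the path of partial sums by clipped local averages. Averaging over $K$ points reduces the boundary term by $\sqrt K$, up to a factor $1+O(1/K)$ (Lemma 2.2).
- Filtering the path changes its increments by a telescoping term, so it preserves their mean and long-run variance. We can therefore repeat it at all scales (Theorem 2.1).
- We take medians of these estimates over blocks and chain them over $\mathscr F$ (Theorem 3.1).

For the lower bound, we hide a drift by cancelling it with rare jumps. What remains is a sawtooth, which is absorbed by the boundary term $h$.

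### 1.3 Further Preliminaries

**Notation.** We write $\mathbf V$ for variance and $\|\cdot\|_p$ for $L^p$ norms. The constants $c,C$, and those implicit in $O(\cdot)$, are universal and may change between lines. The map $\operatorname{clip}_a$ is the projection onto $[-a,a]$.

**Mixing.** The coefficient $\beta(t)$ is the total variation distance between the joint law of $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge t}$ and the product of their laws. We write $\beta_\xi$ for the coefficients of another sequence $\xi$.

We use the coupling lemma of Berbee [1979]. Suppose each of $U_1,\dots,U_N$ has $\beta$-coefficient at most $b$ with respect to its predecessors. Then, on an extension of the probability space, there are independent $U_i^*$ with the same laws and $\mathbf P(U_i\ne U_i^*)\le b$.

**Talagrand's functionals.** For $T\subset L^2$, let

$$
\gamma_\alpha(T)=\inf\sup_{f\in T}\sum_{s\ge0}2^{s/\alpha}\operatorname{dist}(f,T_s).
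$$

The infimum is over subsets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$. We set $\mathscr F(f,\rho)=\{h\in\mathscr F:\|h-f\|\le\rho\}$ and $\gamma_\alpha(\rho)=\sup_{f\in\mathscr F}\gamma_\alpha(\mathscr F(f,\rho))$.

## 2 Long-Run Variance, Clipped Averages and Mean Estimation

The following properties are carried from one scale to the next.

**Definition 2.1 (Regular Sequence).** A stationary centered real sequence $\xi$, with partial sums $S_m=\xi_1+\dots+\xi_m$, is *$(u,a,v)$-regular* if

- (R1) $\mathbf E(\xi_0^2\wedge a^2)\le ua^2$;
- (R2) $\beta_\xi(2)\le u^2$, and $\beta_\xi(g+1)\le(1+\log g)^{-6}$ for all $g\ge1$;
- (R3) $\|\xi_0\|_2\le a\exp(u^{-1/10})$;
- (R4) $\limsup_m\mathbf V(S_m)/m\le v^2$.

Such a sequence is nearly $1$-dependent and typically much smaller than $a$, although its variance may be huge. Regularity is preserved when $a$ increases.

**Lemma 2.1 (Finite Horizons).** *There is a universal $u_0>0$ such that every $(u,a,v)$-regular sequence with $u\le u_0$ satisfies*

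$$
\mathbf E(S_m^2\wedge a^2)\le C(ua^2+v^2m)\qquad\text{for all }m\ge1.
$$

### 2.1 The Filter

Let $x\in\mathbb R^H$ with $H\ge7$. Write $\bar x$ for its average, and $M(x)$ for the median of the three numbers $(x_i+x_{H+1-i})/2$, $i=1,2,3$. Define

$$
\Phi_a(x)\triangleq M(x)+\operatorname{clip}_{a/H}\big(\bar x-M(x)\big).
$$

This is the median of $M(x)-a/H$, $\bar x$ and $M(x)+a/H$. Hence $\Phi_a$ is nondecreasing in every coordinate and lies between $\min_i x_i$ and $\max_i x_i$. Adding an affine function of the index to $x$ adds its value at the midpoint to $\Phi_a(x)$. In particular, $\Phi_a$ is $1$-Lipschitz in the supremum norm.

**Lemma 2.2 (One Filtering Step).** *There is a universal $C_1$ with the following property. Let $K\ge8$ be an integer and let $\xi$ be $(u,a,v)$-regular with $u\le u_0\wedge K^{-60}$. Then*

$$
T\triangleq\Phi_a(S_K,\dots,S_{2K-2})-\Phi_a(S_0,\dots,S_{K-2})
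$$

*satisfies*

$$
\big\||T|\wedge Ka\big\|_2\le\Big(1+\frac{C_1}K\Big)\frac{a\sqrt u}{\sqrt K}+C_1v\sqrt K .
$$

The leading constant tends to one as $K$ grows. We can thus apply the lemma arbitrarily often and lose only a constant in total.

**Theorem 2.1 (Mean Estimation).** *There is a universal $C_0$ such that for all $\sigma\ge0$, $B>0$ and $\ell\ge C_0\tau$, there is a map $\widehat\mu:\mathbb R^\ell\to\mathbb R$ with the following properties.*

*(i) If a stationary real sequence $V$ satisfies (M), $\mathbf V(V_0)\le B^2$ and $\limsup_m\mathbf V(V_1+\dots+V_m)/m\le\sigma^2$, then with probability at least $0.99$,*

$$
|\widehat\mu(V_{1:\ell})-\mathbf EV_0|\le C\Big(\frac\sigma{\sqrt\ell}+B\Big(\frac\tau\ell\Big)^{3/2}\Big).
$$

*(ii) For all $x,x'\in\mathbb R^\ell$ and $b\in\mathbb R$,*

$$
|\widehat\mu(x+x')-\widehat\mu(x)-b|\le\frac8\ell\max_{t\le\ell}\Big|\sum_{i\le t}(x_i'-b)\Big|.
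$$

Property (ii) handles the quadratic part of the loss, whose long-run variance may be infinite under (M).

### 2.2 Blocking at All Scales

Chaining uses many block lengths at once, down to order $\tau$. At that length a constant fraction of the couplings may fail, so we couple in two stages.

Let $n$ be a power of two and let $\delta\le1/8$. Let $s_-$ be the least integer with $2^{s_-}\ge16\log(2/\delta)$. Cut the sample into $2^{s_-+1}$ equal intervals, and call every other one a *superblock*. For $s\ge s_-$, cut each superblock into intervals of length $\ell_s=n2^{-s-2}$ and keep every other one. This gives $2^s$ *blocks of level $s$*.

**Lemma 2.3.** *Assume (M), and let $s_+\ge s_-$ satisfy $\ell_{s_+}\ge C_0\tau$, with $C_0$ sufficiently large. On an extension of the probability space there is an event $\mathcal E$ with*

$$
\mathbf P(\mathcal E^c)\le\delta/2+8\beta(n2^{-s_--1})
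$$

*and the following property. If $s_-\le s\le s_+$ and $\mathbf P(Z_{1:\ell_s}\in A)\le1/50$, then*

$$
\mathbf P\big(\mathcal E\cap\{\text{at least half of the level-}s\text{ blocks lie in }A\}\big)\le e^{-2^s/3}.
$$

## 3 The Main Result

The quadratic part of the loss enters through the nonincreasing function

$$
\omega(\ell)\triangleq\min_{1\le q\le\ell}\Big(\sqrt{q/\ell}+\sqrt{\beta(q)}\Big).
$$

Taking $q=\lceil\sqrt{\ell\tau}\rceil$ shows that, under (M),

$$
\omega(\ell)\le C\big(1+\log(\ell/\tau)\big)^{-125},\qquad\ell\ge\tau. \tag{3.1}
$$

**Theorem 3.1.** *There is a universal $c>0$ such that the following holds. Let $\mathscr F$ be convex or realizable, and assume (M) and (N). Fix $\delta\in(0,1/8]$, $\alpha\in[2/3,2]$ and $r>0$. Let $\Lambda\ge1$ and an integer $k\ge C_0\tau$ satisfy*

$$
\|g\|_4^2\le\Lambda(\|g\|\vee r)^2\quad(g\in\mathscr F-\mathscr F),\qquad
\Lambda\sum_{i\ge0}\omega(2^ik)\le c. \tag{3.2}
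$$

*Suppose that for all $\rho\ge r$,*

$$
\frac{\sigma\gamma_2(\rho)}{\sqrt n}+B\Big(\frac kn\Big)^{1/\alpha}\gamma_\alpha(\rho)\le c\rho^2,\qquad
\sqrt{\frac kn}\,\gamma_2(\rho)\le c\rho, \tag{3.3}
$$

*and that*

$$
\begin{gathered}
\sigma\sqrt{\frac{\log(1/\delta)}n}+B\Big(\frac{k\log(1/\delta)}n\Big)^{3/2}\le cr,\\
k\Big(\log\frac1\delta+\log\log\Big(16+\frac{\operatorname{diam}\mathscr F}r\Big)\Big)\le cn.
\end{gathered} \tag{3.4}
$$

*Then there is an estimator $\widehat f\in\mathscr F$, depending only on the data, the parameters above and the $L^2$ distances in $\mathscr F$, such that*

$$
\|\widehat f-f_\star\|^2\le R(\widehat f)-R(f_\star)\le r^2
$$

*with probability at least $1-\delta-8\beta(\lceil cn/\log(1/\delta)\rceil)$.*

The choice $\alpha=2$ gives the classical deflated bound, and $\alpha=1$ gives a Bernstein-type remainder like that of Ziemann et al. [2024]. The new range is $\alpha<1$.

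Condition (3.2) can be met by every class that is bounded in $L^4$. For weakly sub-Gaussian classes, where $\|g\|_{\Psi_p}\le L\|g\|^\eta$, one may take $\Lambda\asymp1\vee L^2r^{2\eta-2}$.

The last term in the failure probability involves neither the complexity of the class nor a factor $n/k$. It vanishes for $\tau$-dependent data. It is at most $\delta$ once $n\gtrsim\tau\log^2(1/\delta)$ under geometric mixing, and once $n\ge C_\delta\tau$ under (M).

We say that $\mathscr F$ has *dimension $d\ge1$* if every $\mathscr F(f,\rho)$ can be covered by $(4/\varepsilon)^d$ balls of radius $\varepsilon\rho$, for all $\varepsilon\in(0,1]$.

**Corollary 3.1 (Parametric Classes).** *Let $\mathscr F$ be convex or realizable, of dimension $d$, with $\|g\|_4\le L\|g\|$ on $\mathscr F-\mathscr F$. Assume (M) and (N), fix $\delta\le1/8$, and put $D=d+\log(1/\delta)$. If*

$$
n\ge C_L\,\tau\big(D+\log\log(16+\operatorname{diam}\mathscr F/B)\big),
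$$

*then, with the probability stated in Theorem 3.1,*

$$
R(\widehat f)-R(f_\star)\le C\,\frac{\sigma^2D}n+C_LB^2\Big(\frac{\tau D}n\Big)^3
=\frac{\sigma^2D}n\Big(C+C_L\frac{n_\star^2}{n^2}\Big).
$$

*Here $C$ is universal and $C_L$ depends only on $L$.*

For the converse, let $\mathscr F_d$ consist of the constant functions with values $t\mathbf e_i\in\mathbb R^{2^d}$, where $|t|\le B$ and $\mathbf e_i$ is a coordinate vector. This class has dimension $d$, diameter $2B$ and $L=1$, and its $L^2$ distances are known. Let $\mathcal P$ be the family of realizable stationary processes that satisfy (N) and $\beta(\tau)=0$.

**Theorem 3.2 (Lower Bounds).** *Fix integers $d\ge1$ and $\tau\ge2$. Let $\delta\le1/8$, $0<\sigma\le B\sqrt\tau$ and $n\ge\tau D$.*

*(a) For every estimator there is a process in $\mathcal P$ under which, with probability greater than $\delta$,*

$$
\|\widehat f-f_\star\|^2\ge c\,\frac{\sigma^2D}n\Big(1+\frac{(n_\star/n)^2}{\log^2(e+n_\star/n)}\Big).
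$$

*(b) If $n\le c\,n_{\mathsf{erm}}$, there is a process in $\mathcal P$ under which ERM over $\mathscr F_d$ satisfies, with probability greater than $\delta$,*

$$
\|\widehat f-f_\star\|^2\ge c\,\frac{\sigma^2D}n\cdot\frac{n_{\mathsf{erm}}/n}{\log^2(e+n_{\mathsf{erm}}/n)}.
$$

The ratio of the minimax risk to $\sigma^2D/n$ is therefore bounded for $n\gtrsim n_\star$, and it diverges as $n/n_\star\to0$. This determines the burn-in up to constants. Before the burn-in, the upper and lower bounds differ by the factor $\log^2(e+n_\star/n)$. The lower bound is a worst case over classes of dimension $d$, and a particular class may be easier.

### 3.1 Further Comparison to Related Work

The closest results are those of Ziemann et al. [2023, 2024]. Ziemann and Tu [2022] treat martingale noise. All three analyze ERM, which needs no side information. We use side information, and in return obtain the long-run variance, the optimal burn-in and much slower mixing. Nagaraj et al. [2020] show that deflation occurs in the worst case over all chains with a given mixing time, which corresponds to $\sigma^2\asymp\tau B^2$. Deb and Mukherjee [2024] recover iid rates under long-range dependence for sufficiently complex classes. Our result also covers parametric classes, provided (N) holds.

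It is classical that weighted means can have variance of order $n^{-3}$ when the spectral density vanishes at the origin [Vitale, 1973; Adenstedt, 1974]. This is the source of the exponent in (1.1). Theorem 2.1 makes no assumption on the shape of the spectral density. Median-of-means estimators for mixing data are studied by Lerasle and Oliveira [2011] and Lovas and Tukora [2026], with bounds in terms of moments and mixing coefficients.

Several of our tools are adapted from earlier work. The doubling argument in Lemma 2.1 is modeled on variance estimates for $\rho$-mixing sequences [Ibragimov, 1975]. Multiscale median filters are familiar in signal processing [Donoho and Yu, 2000]. Summing robust mean estimates along a generic chain is due to Bartl and Mendelson [2025]. Iterative localization of that procedure, including a doubly logarithmic term like the one in (3.4), appears in Mendelson [2026]. Appendix C follows these last two works, which concern independent data.

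## 4 Examples of Hard Processes

Theorem 3.2 rests on one family of moving averages. Let $q=\lfloor\tau/2\rfloor$, and let $\varphi$ be the convolution of two uniform distributions on $\{0,\dots,q-1\}$. Take independent $e_t\sim N(0,1)$ and $J_t\sim\operatorname{Poisson}(\nu)$, and set

$$
U_t=\mu+A(e_t-e_{t-1})+a(J_t-\nu),\qquad V_t=\sum_i\varphi_iU_{t-i}. \tag{4.1}
$$

**Proposition 4.1.** *Let $0\le A\le Bq^{3/2}/2$, $a^2\nu\le\sigma^2/6$ and $\sigma\le B\sqrt\tau$. Then $V$ has mean $\mu$, variance at most $B^2$, long-run variance at most $\sigma^2$, and $\beta_V(\tau)=0$. The same holds if instead $U_t=\mu+\sigma e_t/2$.*

*Proof.* We have $\sum_i\varphi_i^2\le1/q\le3/\tau$ and $\sum_i(\varphi_i-\varphi_{i-1})^2=2/q^3$. Thus $\mathbf V(V_0)\le2A^2/q^3+a^2\nu/q\le B^2$. The Gaussian part telescopes, so the long-run variance is $a^2\nu$. Each $V_t$ involves only the innovations at times $t-2q+1,\dots,t$. In the second case the variance is at most $\sigma^2/(4q)\le B^2$, and the long-run variance is $\sigma^2/4$. ∎

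The next example shows that (M) cannot be replaced by the requirement that $\beta(\tau)$ be a small constant.

**Proposition 4.2.** *For every $n$ and $\varepsilon>0$ there is a stationary Gaussian sequence with variance at most $2$, long-run variance at most $\varepsilon$ and $\beta(1)\le\varepsilon$, whose first $n$ values are within $\varepsilon$ of $N(0,I_n)$ in total variation.*

No estimator locates a shift of this sequence to better than order $n^{-1/2}$, however small its long-run variance.

*Proof.* Take the spectral density $\exp(-2\sum_{j=N}^{N'}c_j\cos j\theta)$ with respect to $d\theta/2\pi$, where $c_j=1/(j\log j)$. Choose $N'$ so that $\sum_{j=N}^{N'}c_j\in[\log(1/\varepsilon),\log(1/\varepsilon)+1]$. The long-run variance is the value at $\theta=0$, which is at most $\varepsilon$.

The mutual information between past and future equals $\frac12\sum_{j=N}^{N'}jc_j^2$ [Li, 2006]. It tends to zero as $N\to\infty$, and so does $\beta(1)$ by Pinsker's inequality. The log-density stays bounded and tends to zero in $L^2$, so the covariances converge to those of white noise. ∎

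## 5 Summary

Dependent data attain the rate set by their long-run variance after order $\tau^{3/2}(B/\sigma)D$ samples, and in the worst case no earlier. The quadratic burn-in of earlier analyses is a real cost of ERM. Avoiding it requires neither light tails nor summable mixing coefficients. Our constants are very large, and we leave open whether the same burn-in can be reached adaptively or by an efficient learning algorithm.

## References

- R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.*, 1974.
- D. Bartl and S. Mendelson. Do we really need the Rademacher complexities? arXiv:2502.15118, 2025.
- H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.
- N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning. arXiv:2401.08978, 2024.
- D. Donoho and T. Yu. Nonlinear pyramid transforms based on median-interpolation. *SIAM J. Math. Anal.*, 2000.
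- M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 1969.
- I. A. Ibragimov. A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.*, 1975.
- M. Lerasle and R. I. Oliveira. Robust empirical mean estimators. arXiv:1112.3914, 2011.
- L. M. Li. Some notes on mutual information between past and future. *J. Time Ser. Anal.*, 2006.
- A. Lovas and M. Tukora. Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974, 2026.
- S. Mendelson. An (almost) optimal learning procedure in heavy-tailed problems. arXiv:2612.42400, 2026.
- D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*, 2020.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. A. Vitale. An asymptotically efficient estimate in time series analysis. *Quart. Appl. Math.*, 1973.
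- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.
- I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.
- I. Ziemann, S. Tu, G. J. Pappas and N. Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.
- I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.

## A Proof of Lemma 2.1

Rescale so that $a=1$. For a real random variable $X$ with independent copy $X'$, put

$$
y(X,\lambda)=\big(1-|\mathbf Ee^{\mathrm i\lambda X}|^2\big)^{1/2}=2^{-1/2}\|e^{\mathrm i\lambda X}-e^{\mathrm i\lambda X'}\|_2 .
$$

This quantity is even and subadditive in $X$, so $y(X,2\lambda)\le2y(X,\lambda)$. It is at most $\lambda\sqrt{\mathbf V(X)}$, and at most $\|e^{\mathrm i\lambda X}-1\|_2$. In particular, (R1) gives $y(S_1,\lambda)\le2\sqrt u$ for $0<\lambda\le1$.

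**Step 1: doubling the horizon.** Suppose $y(S_m,\lambda)\ge z>0$, and let $g\ge1$. The variable $X=S_m+(S_{2m+g}-S_{m+g})$ is a sum of two blocks at lag $g+1$. Hence $|\mathbf Ee^{\mathrm i\lambda X}|\le1-z^2+2\beta_\xi(g+1)$, and so

$$
y(X,\lambda)^2\ge2z^2-z^4-8\beta_\xi(g+1).
$$

Since $X$ differs from $S_{2m}$ by two blocks of length $g$,

$$
y(S_{2m},\lambda)\ge\sqrt2\,z\Big(1-z^2-\frac{4\beta_\xi(g+1)}{z^2}-\frac{2y(S_g,\lambda)}z\Big). \tag{A.1}
$$

**Step 2: iteration.** Fix $m$ and $\lambda\in(0,1]$. Suppose that $y\triangleq y(S_m,\lambda)\ge A\sqrt u$, where $A$ is a large universal constant. We show that $y\le2\lambda v\sqrt m$.

Let $I=\lceil u^{-1/8}\rceil$. For $j\ge0$, let $k_j$ be the least nonnegative integer such that

$$
z_j\triangleq y\,2^{j/2-k_j}\le(I+j)^{-2},
$$

and put $\lambda_j=\lambda2^{-k_j}$. The sequence $k_j$ is nondecreasing, and

$$
z_j\ge\min\big\{A\sqrt u\,2^{j/2},\ \tfrac12(I+j)^{-2}\big\}. \tag{A.2}
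$$

Set $g_j=1$ for $j\le I$ and $g_j=\lceil2^{j/4}\rceil$ for $j>I$. Define

$$
\epsilon_j=z_j^2+\frac{16\beta_\xi(g_j+1)}{z_j^2}+\frac{4y(S_{g_j},\lambda_j)}{z_j}.
$$

We bound the sum of the $\epsilon_j$ in four parts.

- The first terms sum to $O(I^{-3})$.
- For $j\le I$, the other two terms total at most $16u/z_j^2+8\sqrt u/z_j$. By (A.2), $\sum_{j\le I}\sqrt u/z_j\le4/A+Cu^{1/8}$.
- For $j>I$ and small $u$, the minimum in (A.2) is its second entry. By (R2), the second term is then $O(j^{-2})$, and these terms sum to $O(1/I)$.
- For $j>I$, (R3) gives
$$
\frac{y(S_{g_j},\lambda_j)}{z_j}\le\frac{\lambda_jg_j\|\xi_0\|_2}{z_j}\le2^{1-j/4}u^{-1/2}\exp(u^{-1/10}).
$$
The sum over $j>I\ge u^{-1/8}$ tends to zero with $u$.

Thus $\sum_j\epsilon_j\le1/2$ if $A$ is large and $u_0$ is small.

Put $\theta_j=\prod_{i<j}(1-\epsilon_i)\ge1/2$. We claim that $y(S_{2^jm},\lambda_j)\ge\theta_jz_j$ for all $j$. For $j=0$, halve the frequency $k_0$ times. For the inductive step, apply (A.1) with $z=\theta_jz_j$ and $g=g_j$, and then halve the frequency $k_{j+1}-k_j$ times. Consequently,

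$$
\tfrac12\,y\,2^{j/2-k_j}\le\lambda2^{-k_j}\sqrt{\mathbf V(S_{2^jm})}.
$$

Letting $j\to\infty$ and using (R4) gives $y\le2\lambda v\sqrt m$. In all cases, therefore,

$$
y(S_m,\lambda)\le A\sqrt u+2v\sqrt m,\qquad0<\lambda\le1. \tag{A.3}
$$

**Step 3: centering.** We have $\int_0^1(1-\cos\lambda x)\,d\lambda\ge(x^2\wedge1)/7$. Integrating the square of (A.3) thus gives $\mathbf E((S_m-S_m')^2\wedge1)\le C(u+v^2m)$.

Let $c_m$ be a median of $S_m$, so that $\mathbf P(|S_m-c_m|\ge t)\le2\mathbf P(|S_m-S_m'|\ge t)$. Since $\xi$ is also $(u,b,v)$-regular for every $b\ge1$, we obtain

$$
\mathbf E\big((S_m-c_m)^2\wedge b^2\big)\le C(ub^2+v^2m),\qquad b\ge1. \tag{A.4}
$$

Put $\rho_m=C'(\sqrt u+v\sqrt m)$ and take $b=1\vee\rho_m$. For large $C'$ and small $u_0$, this gives $\mathbf P(|S_m-c_m|>\rho_m)\le1/4$.

Now $S_{2m}$ is a sum of two copies of $S_m$, and three events of probability at least $3/4$ must intersect. Hence $|c_{2m}-2c_m|\le3\rho_{2m}$. Also $c_m/m\to0$, by (R4) and since $\xi$ is centered. Therefore

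$$
|c_m|\le\sum_{j\ge1}2^{-j}\cdot3\rho_{2^jm}\le C\rho_m .
$$

Together with (A.4) for $b=1$, this proves the lemma. ∎

## B Analysis of the Filter

### B.1 Proof of Lemma 2.2

Rescale so that $a=1$. Put $H=K-1$, $m=2K^6$ and $\bar\xi_t=\operatorname{clip}_1(\xi_t)$.

If $\Phi_1$ were the plain average, $T$ would equal $\sum_tw_t\xi_t$, where $w_t=\min\{t,H,2K-1-t\}/H$ for $1\le t\le2K-2$ and $w_t=0$ otherwise. These weights satisfy $\sum_tw_t=K$. The difference $w_t-w_{t+1}$ equals $-1/H$ on the first window $\{0,\dots,K-2\}$, equals $1/H$ on the second window $\{K,\dots,2K-2\}$, and vanishes elsewhere. We compare $T$ with $\bar T=\sum_tw_t\bar\xi_t$.

**Step 1: large increments form one adjacent pair.** Define

$$
G=\max_{\substack{1\le t,t'\le m\\|t-t'|\ge2}}|\xi_t|\wedge|\xi_{t'}|,\qquad
N=m\,(G\wedge1)\,\mathbf 1\Big\{\max_{1\le t\le m}|\xi_t|>\frac1m\Big\}.
$$

The event in the indicator has probability at most $m^3u$. For $|t-t'|\ge2$, (R1) and (R2) give $\mathbf E\bar\xi_t^2\bar\xi_{t'}^2\le2u^2$, so $\mathbf E(G\wedge1)^4\le m^2u^2$. By Cauchy–Schwarz and $u\le K^{-60}$,

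$$
\mathbf EN^2\le m^{9/2}u^{3/2}\le Cu.
$$

Combining this with Lemma 2.1 at threshold $K$ gives

$$
\mathbf E\big[(S_m^2\wedge K^2)+N^2\big]\le C\,\Xi,\qquad\Xi\triangleq uK^2+v^2m. \tag{B.1}
$$

By the definition of $G$, there is a random $i\in\{1,\dots,m-1\}$ such that $|\xi_t|\le G$ for all $t\in\{1,\dots,m\}\setminus\{i,i+1\}$. With $Q=|S_m|+mG$, it follows that

$$
\begin{gathered}
|S_t|\le Q\quad(0\le t\le m,\ t\ne i),\qquad|S_i-\xi_i|\le Q,\\
|\bar\xi_i+\bar\xi_{i+1}|\le|\xi_i+\xi_{i+1}|\le Q.
\end{gathered} \tag{B.2}
$$

The last line uses that clipping is odd and $1$-Lipschitz.

**Step 2: comparing $T$ and $\bar T$.** On a window that does not contain $i$, the filter is $O(Q)$. On a window that contains $i$, at most one of the three pair averages involves $S_i$. Their median is then $O(Q)$, and the window average is $\xi_i/H+O(Q)$. The filter thus equals $\bar\xi_i/H+O(Q)$.

In every case, $T=(w_i-w_{i+1})\bar\xi_i+O(Q)$. By (B.2), $\bar T$ satisfies the same relation. Hence $|T-\bar T|\le CQ$. Moreover, if $|\xi_t|\le K^{-2}$ for $1\le t\le2K-2$, then no clipping occurs and $T=\bar T$.

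Both conclusions also hold, with the same $Q$, for the $K^5$ translates $(T_j,\bar T_j)$ of $(T,\bar T)$ by $2jK$ time steps, $0\le j<K^5$. We claim that

$$
\sum_j\big(|T_j-\bar T_j|\wedge K\big)^2\le C\big[(S_m^2\wedge K^2)+N^2\big].
$$

If exactly one summand is nonzero, the indicator in $N$ equals one, and the claim follows from $|T_j-\bar T_j|\le CQ$. If at least two are nonzero, two nonadjacent increments exceed $K^{-2}$ in absolute value. Then $N\ge2K^4$, while the left side is at most $K^7$.

Taking expectations and using stationarity and (B.1),

$$
\mathbf E\big(|T-\bar T|\wedge K\big)^2\le CK\Xi/m. \tag{B.3}
$$

**Step 3: the second moment of $\bar T$.** Let $\bar S_m=\sum_{t=1}^m\bar\xi_t$. If the indicator in $N$ vanishes, then $\bar S_m=S_m\in[-1,1]$. Otherwise, (B.2) gives $|\bar S_m|\le(|S_m|\wedge2)+2N$. Hence $\mathbf E\bar S_m^2\le C\Xi$.

Let $\Gamma=\mathbf V(\bar\xi_0)+2\operatorname{Cov}(\bar\xi_0,\bar\xi_1)$. Covariances of $\bar\xi$ at lags of two or more are at most $2u^2$ in absolute value, and $m^2u^2\le uK^{-3}$. For weights $b_t\in[0,1]$ supported on $\{1,\dots,m\}$, we therefore have

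$$
\mathbf V\Big(\sum_tb_t\bar\xi_t\Big)=\Gamma\sum_tb_t^2+\frac{\mathbf V(\bar\xi_0)-\Gamma}2\sum_{t\in\mathbb Z}(b_t-b_{t+1})^2+O(uK^{-3}).
$$

Constant weights give $|\Gamma|\le C\Xi/m$. Also $(\mathbf E\bar\xi_0)^2\le\mathbf E\bar S_m^2/m^2\le C\Xi/m^2$. For the weights $w$, we have $\sum_t(w_t-w_{t+1})^2=2/H$. Since $\mathbf V(\bar\xi_0)\le u$,

$$
\mathbf E\bar T^2\le u/H+CK\Xi/m. \tag{B.4}
$$

Finally, $K\Xi/m\le uK^{-3}+v^2K$. By (B.3), (B.4) and Minkowski's inequality,

$$
\big\||T|\wedge K\big\|_2\le\sqrt{\frac u{K-1}}+C\sqrt u\,K^{-3/2}+Cv\sqrt K,
$$

which is the claim. ∎

### B.2 Proof of Theorem 2.1

**Parameters.** Let $j_0$ be a large universal integer. For $j\ge j_0$ define

$$
\begin{gathered}
\ell_{j_0}=3^{j_0}\tau,\qquad\ell_{j+1}=j^2\ell_j,\qquad u_j=j^{-125},\qquad a_j=x_j/\sqrt{u_j},\\
x_{j_0}=B\ell_{j_0}+C_1\sigma\sqrt{\ell_{j_0}},\qquad
x_{j+1}=\Big(1+\frac{C_1}{j^2}\Big)\frac{x_j}j+C_1\sigma\sqrt{\ell_{j+1}}.
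\end{gathered}
$$

These lengths are local to this proof. The recursion reads

$$
x_{j+1}\sqrt{\ell_{j+1}}=(1+C_1/j^2)\,x_j\sqrt{\ell_j}+C_1\sigma\ell_{j+1}.
$$

The product of the factors $1+C_1/j^2$ converges, and $\ell_j$ grows at least geometrically. Hence

$$
x_j\le C\big(B\tau^{3/2}\ell_j^{-1/2}+\sigma\ell_j^{1/2}\big). \tag{B.5}
$$

We also have $x_j\ge B\ell_{j_0}^{3/2}\ell_j^{-1/2}$ and $x_j\ge C_1\sigma\sqrt{\ell_j}$. For large $j_0$, the latter gives $x_{j+1}\le2jx_j$, and so $a_{j+1}\le j^2a_j$.

**The filtered paths.** Let $(S_t)_{t\in\mathbb Z}$ be the path with $S_0=0$ and increments $V_t$. Set

$$
S_i^{(j_0)}=S_{i\ell_{j_0}},\qquad
S_i^{(j+1)}=\Phi_{a_j}\big(S^{(j)}_{ij^2},\dots,S^{(j)}_{ij^2+j^2-2}\big),\qquad
\xi_i^{(j)}=S_i^{(j)}-S_{i-1}^{(j)}.
$$

Each window omits the last point of its group. By induction, $S_i^{(j)}$ is therefore a function of the values $S_t$ with $i\ell_j\le t\le(i+1)\ell_j-3^{j-1}\tau$. It lies between their minimum and maximum, and it commutes with the addition of constants. In particular, $\xi^{(j)}$ is stationary.

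**The estimator.** Take $C_0\ge16\cdot3^{j_0}$. Let $J$ be the largest index with $16\ell_J\le\ell$, and put $K=\lfloor\ell/(2\ell_J)\rfloor$. Then $8\le K<8J^2$ and $K\ell_J\ge\ell/4$.

Form $T$ from the path $S^{(J)}$ as in Lemma 2.2, with threshold $a_J$, and set $\widehat\mu=T/(K\ell_J)$. This uses only $V_{1:\ell}$.

Adding $b$ to every $V_t$ adds $b$ to $\widehat\mu$, and $T$ is a $2$-Lipschitz function of $S$ in the supremum norm. This proves (ii). It also allows us to assume $\mathbf EV_0=0$ in (i).

**Regularity.** We show that $\xi^{(j)}$ is $(u_j,a_j,\sigma\sqrt{\ell_j})$-regular for every $j\ge j_0$.

The sequence $h_i=S_i^{(j)}-S_{i\ell_j}$ is stationary with $\|h_i\|_2\le B\ell_j$, and

$$
\xi_i^{(j)}=(S_{i\ell_j}-S_{(i-1)\ell_j})+h_i-h_{i-1}.
$$

Hence $\xi^{(j)}$ is centered and satisfies (R4). It satisfies (R3) because, for large $j_0$,

$$
\|\xi_0^{(j)}\|_2/a_j\le3(\ell_j/\ell_{j_0})^{3/2}\le3j^{3j}\le\exp(j^{12.5}).
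$$

The variables $(\xi_i^{(j)})_{i\le0}$ and $(\xi_i^{(j)})_{i\ge g+1}$ depend on parts of $V$ that are at least $g\,3^{j-1}\tau$ apart. By (M), $\beta_{\xi^{(j)}}(g+1)\le(j+\log g)^{-250}$, which gives (R2).

Property (R1) states that $\||\xi_0^{(j)}|\wedge a_j\|_2\le x_j$. This is immediate for $j=j_0$. For large $j_0$ we have $u_j\le u_0\wedge(8j^2)^{-60}$. Lemma 2.2 with window parameter $j^2$, together with $a_{j+1}\le j^2a_j$, then carries (R1) from $j$ to $j+1$.

**Conclusion.** One more application of Lemma 2.2 gives $\||T|\wedge Ka_J\|_2\le x$, where

$$
x=(1+C_1/K)\,x_J/\sqrt K+C_1\sigma\sqrt{K\ell_J}.
$$

Since $x\le(2+C_1)\sqrt Kx_J$, we have $10x<Ka_J$ for large $j_0$. Markov's inequality yields $\mathbf P(|T|>10x)\le0.01$. By (B.5), $x\le C(B\tau^{3/2}\ell^{-1/2}+\sigma\ell^{1/2})$. Dividing by $K\ell_J\ge\ell/4$ proves (i). ∎

## C Finishing the Proof of Theorem 3.1

### C.1 Proof of Lemma 2.3

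We use the following form of the Chernoff bound. The average of $M$ independent $[0,1]$-valued variables with means at most $p$ is at least $t$ with probability at most $(ep/t)^{tM}$.

Let $M=2^{s_-}$. Couple the $M$ superblocks to independent copies. By Markov's inequality, more than $M/8$ of these couplings fail with probability at most $8\beta(n/2M)$.

Next, for each level $s$ and within each copied superblock, couple the level-$s$ blocks to independent copies. Use independent auxiliary randomness for different superblocks. For fixed $s$, the resulting $2^s$ copies are iid.

Let $F_{s,i}$ be the fraction of failed level-$s$ couplings in superblock $i$. These fractions are independent over $i$ and have mean at most $\beta(\ell_s)$. By (M), $\sum_{s=s_-}^{s_+}\beta(\ell_s)\le1/(8e^2)$ if $C_0$ is large. Hence

$$
\mathbf P\Big(\exists s:\ \frac1M\sum_iF_{s,i}>\frac18\Big)\le\sum_s\big(8e\beta(\ell_s)\big)^{M/8}\le e^{-M/8}\le\frac\delta2 .
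$$

Let $\mathcal E$ be the event that neither exception occurs. On $\mathcal E$, at each level at most a quarter of the blocks differ from their iid copies. If half of the blocks lie in $A$, then at least a quarter of the copies do. This has probability at most $(4e/50)^{2^s/4}\le e^{-2^s/3}$. ∎

### C.2 Proof of Theorem 3.1

Discard at most half of the data so that $n$ is a power of two. Let $s_+$ be the largest integer with $\ell_{s_+}=n2^{-s_+-2}\ge k$, and put

$$
\varepsilon_s=\sigma\sqrt{2^s/n}+B(k2^s/n)^{3/2}.
$$

**Step 1: one pair of hypotheses.** For $f,h\in\mathscr F$, the observable loss difference is

$$
|f(X_t)-Y_t|^2-|h(X_t)-Y_t|^2=-2\langle W_t,(f-h)(X_t)\rangle+Q_t,
$$

where $Q_t=\langle(f-h)(X_t),(f+h-2f_\star)(X_t)\rangle$. On each level-$s$ block, apply to this difference the map of Theorem 2.1 with parameters $2\sigma\|f-h\|$ and $2B\|f-h\|$. Let $\Psi_s(f,h)$ be the median of the results, and set $\Psi_s(f,f)=0$.

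Suppose $f,h\in\mathscr F(f_\star,2\rho)$ with $\rho\ge r$. Then $\|Q_0\|_2\le8\Lambda\rho^2$ by (3.2). Moreover,

$$
\mathbf E\max_{t\le\ell}\Big|\sum_{i\le t}(Q_i-\mathbf EQ_0)\Big|\le3\ell\,\omega(\ell)\|Q_0\|_2 . \tag{C.1}
$$

To see this, split the indices into residue classes modulo $q$, and couple each class to an iid sequence. By Doob's inequality, each iid sequence contributes at most $2\sqrt{2\ell/q}\,\|Q_0\|_2$. By Cauchy–Schwarz, each replaced term costs at most $2\sqrt{\beta(q)}\,\|Q_0\|_2$. Summing and minimizing over $q$ gives (C.1).

Apply Theorem 2.1(i) to the noise term, and Theorem 2.1(ii), (C.1) and Markov's inequality to $Q$. Each block estimate then satisfies the following bound with probability at least $49/50$:

$$
\big|\Psi_s(f,h)-R(f)+R(h)\big|\le C\big(\|f-h\|\,\varepsilon_s+\Lambda\rho^2\omega(\ell_s)\big). \tag{C.2}
$$

By Lemma 2.3, the probability that $\mathcal E$ holds and the median violates (C.2) is at most $e^{-2^s/3}$.

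**Step 2: nets.** Put $\rho_j=2^jr$ for $0\le j\le J$, where $J$ is the least nonnegative integer with $\rho_J\ge\operatorname{diam}\mathscr F$. Let $\mathcal N_j$ be a maximal subset of $\mathscr F$ with pairwise distances greater than $\rho_j/2$, and let $P_j=\sup_{f\in\mathscr F}|\mathcal N_j\cap\mathscr F(f,\rho_j)|$.

If $P_j$ such points are approximated by a smaller set, two of them share a nearest point. One of the two is then at distance at least $\rho_j/4$ from that set. It follows that

$$
\rho_j(\log P_j)^{1/\alpha'}\le C\gamma_{\alpha'}(\rho_j),\qquad\alpha'\in\{2,\alpha\}. \tag{C.3}
$$

Let $s(j)$ be the least integer with

$$
2^{s(j)}\ge16\big(\log(2/\delta)+\log P_j+\log(j+2)\big).
$$

By (C.3) and the second conditions in (3.3) and (3.4), we have $s_-\le s(j)\le s_+$ if $c$ is small.

**Step 3: chaining.** Fix $j$ and $f_0\in\mathcal N_j$, and write $\rho=\rho_j$. Take nearly optimal sequences for $\gamma_2$ and $\gamma_\alpha$ of $\mathscr F(f_0,\rho)$. For $s\ge5$, let $T_s$ be the union of their members of index $s-5$. Then $|T_s|\le e^{2^s/16}$. The nearest-point maps $\pi_s$ onto $T_s$ satisfy

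$$
\sum_{s\ge5}2^{s/\alpha'}\|f-\pi_sf\|\le C\gamma_{\alpha'}(\rho),\qquad\alpha'\in\{2,\alpha\},\quad f\in\mathscr F(f_0,\rho). \tag{C.4}
$$

We estimate $R(f)-R(f_0)$ by

$$
\widehat R_{j,f_0}(f)=\Psi_{s(j)}(\pi_{s(j)}f,f_0)+\sum_{s=s(j)+1}^{s_+}\Psi_s(\pi_sf,\pi_{s-1}f).
$$

Call $f_0$ *relevant* if $\|f_0-f_\star\|\le\rho_j$. For each $j$ there are at most $P_j\le e^{2^{s(j)}/16}$ relevant centers, and each uses at most $e^{2^s/8}$ pairs at level $s$. The probability that $\mathcal E$ holds and (C.2) fails for one of these pairs is at most

$$
\sum_j\sum_{s\ge s(j)}e^{-2^s/8}\le\sum_j\frac{\delta^2}{2(j+2)^2}\le\frac\delta2 .
$$

From now on we work on $\mathcal E$, outside this exceptional event. This has the probability claimed in the theorem. For a relevant center, the error of $\widehat R_{j,f_0}(f)$ has four parts.

- The quadratic terms in (C.2) sum to at most $Cc\rho^2$, by (3.2).
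- We have $(k2^s/n)^{3/2}\le(k2^s/n)^{1/\alpha}$ for $s\le s_+$. The other terms with $s>s(j)$ therefore sum to at most $Cc\rho^2$, by (C.4) and (3.3).
- The first pair contributes at most $C\rho\,\varepsilon_{s(j)}$. The part due to $\log P_j$ is at most $Cc\rho^2$, by (C.3) and (3.3). By (3.4), the rest is at most $Cc\rho r\log^{3/2}(j+2)\le Cc\rho^2$.
- The end of the chain contributes $|R(f)-R(\pi_{s_+}f)|\le(2B+4\rho)\|f-\pi_{s_+}f\|$. By (C.4), this distance is at most $C(k/n)^{1/\alpha'}\gamma_{\alpha'}(\rho)$ for both values of $\alpha'$. The two conditions in (3.3) bound the contribution by $Cc\rho^2$.

For small $c$, we conclude that for all $j$, all relevant $f_0\in\mathcal N_j$ and all $f\in\mathscr F(f_0,\rho_j)$,

$$
\big|\widehat R_{j,f_0}(f)-R(f)+R(f_0)\big|\le\rho_j^2/32. \tag{C.5}
$$

**Step 4: localization.** Start from any $h_J\in\mathcal N_J$, which is relevant. Given $h_j$, let $\widehat f_j$ minimize $\widehat R_{j,h_j}$ over $\mathscr F(h_j,\rho_j)$. There are finitely many chains, so a measurable minimizer exists. Let $h_{j-1}\in\mathcal N_{j-1}$ be a point within $\rho_{j-1}/2$ of $\widehat f_j$.

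If $h_j$ is relevant, then $f_\star\in\mathscr F(h_j,\rho_j)$, and (C.5) gives $R(\widehat f_j)-R(f_\star)\le\rho_j^2/16$. By (1.2), $\|\widehat f_j-f_\star\|\le\rho_{j-1}/2$, so $h_{j-1}$ is relevant. By induction, $\widehat f=\widehat f_0$ has excess risk at most $r^2/16$. ∎

### C.3 Proof of Corollary 3.1

Take $\Lambda=L^2$ and $\alpha=2/3$. By (3.1), condition (3.2) holds for some $k\le C_L\tau$. The covering assumption gives

$$
\gamma_{\alpha'}(\rho)\le C\rho\sum_{s\ge0}2^{s/\alpha'}2^{-2^s/d}\le C\rho\,d^{1/\alpha'},\qquad\alpha'\in\{2,2/3\}.
$$

Choose $r=C(\sigma\sqrt{D/n}+B(kD/n)^{3/2})$. The first conditions in (3.3) and (3.4) then hold. The second conditions follow from the assumed lower bound on $n$, since $\operatorname{diam}\mathscr F/r\le(n/k)^{3/2}\operatorname{diam}\mathscr F/B$. ∎

## D Proof of Theorem 3.2

Let $X_t$ be constant, and let the $2^d$ coordinates of $Y_t$ be independent processes from Proposition 4.1. The resulting model belongs to $\mathcal P$ whenever its mean belongs to $\mathscr F_d$. Put $\kappa=1/200$.

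### D.1 Arbitrary Estimators

**Reduction to one coordinate.** Let $\mathsf P_\mu$ be the law of $V_{1:n}$ when the mean is $\mu$. Suppose that

$$
0<\Delta\le B,\qquad\operatorname{KL}(\mathsf P_\Delta\|\mathsf P_0)\le4\kappa D. \tag{D.1}
$$

Then every estimator errs by at least $\Delta/2$ with probability greater than $\delta$, under one of the means $0,\Delta\mathbf e_1,\dots,\Delta\mathbf e_{2^d}$. This follows from two standard inequalities [Tsybakov, 2009, Chapter 2].

- If $\log(1/\delta)\ge d/10$, test $0$ against $\Delta\mathbf e_1$. By the Bretagnolle–Huber inequality, one error probability is at least $\frac14e^{-4\kappa D}\ge\frac14\delta^{0.22}>\delta$.
- Otherwise $d>20$ and $D<1.1d$. Fano's inequality for the means $\Delta\mathbf e_i$ gives an error probability of at least $1-(4\kappa D+\log2)/(d\log2)>1/2$.

The sample $V_{1:n}$ is a function of at most $2n$ consecutive values of $U$. We relabel these to start at time $1$, and bound the divergence for $U$.

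**The first term.** For $U_t=\mu+\sigma e_t/2$, the divergence is at most $4n\Delta^2/\sigma^2$. Thus (D.1) holds with $\Delta=\sigma\sqrt{\kappa D/n}$.

**The second term.** Use (4.1) with

$$
A=\tfrac12Bq^{3/2},\qquad a=A\sqrt{\kappa D/n},\qquad\nu=\sigma^2/(6a^2).
$$

Put $\mathcal L=\log(e+n_\star/n)$ and $K=\lfloor\kappa D/\mathcal L\rfloor$.

Suppose first that $K\ge1$. Let $m=\lceil2n/K\rceil$ and $\Delta=a/m$. Divide $\{1,\dots,Km\}$ into $K$ segments of length $m$, and note that $2n\le Km\le3n$. Independently choose one uniform point in each segment, and let $I_t$ indicate the chosen points. Define

$$
b_t=\Delta t-a\sum_{i\le t}I_i,\qquad e_t'=e_t+b_t/A,\qquad J_t'=J_t+I_t .
$$

The sawtooth $b_t$ vanishes at the ends of the segments and satisfies $|b_t|\le a$. Furthermore,

$$
\Delta+A(e_t-e_{t-1})+a(J_t-\nu)=A(e_t'-e_{t-1}')+a(J_t'-\nu).
$$

So the process with mean $\Delta$ is the same function of $(e',J')$ as the process with mean zero is of $(e,J)$.

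On one segment, the likelihood ratio of $J'$ with respect to $J$ is the number of points divided by $m\nu$. By Jensen's inequality, the divergence on that segment is at most $\log(1+1/(m\nu))$. Given $J'$, the vector $e'$ is a mixture of Gaussian shifts of squared length at most $3na^2/A^2$. Data processing, the chain rule and convexity therefore give

$$
\operatorname{KL}(\mathsf P_\Delta\|\mathsf P_0)\le K\log\Big(1+\frac1{m\nu}\Big)+\frac{3\kappa D}2 .
$$

Since $K\le D$ and $A^2\le B^2\tau^3$,

$$
m\nu\ge\frac{n^2\sigma^2}{3\kappa A^2KD}\ge\Big(\frac n{n_\star}\Big)^2 .
$$

The divergence is thus at most $2K\mathcal L+3\kappa D/2\le4\kappa D$. Also $\Delta\ge aK/(3n)\ge\kappa aD/(6n\mathcal L)$.

If $K=0$, add no points and take $\Delta=a/(2n)$ and $b_t=\Delta t$ for $t\le2n$. The divergence is at most $\kappa D$, and $\Delta\ge\kappa aD/(2n\mathcal L)$.

In both cases $\Delta\le aD/n\le B$, so (D.1) holds with

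$$
\Delta\ge\frac{cB}{\mathcal L}\Big(\frac{\tau D}n\Big)^{3/2}=c\,\sigma\sqrt{\frac Dn}\cdot\frac{n_\star/n}{\mathcal L}.
$$

Taking the larger of the two constructions proves (a). ∎

### D.2 Empirical Risk Minimization

Let the mean be zero. ERM selects the coordinate whose sample mean $\bar Y_i$ is largest in absolute value, so its error is $B\wedge\max_i|\bar Y_i|$. Put $\mathcal L=\log(e+n_{\mathsf{erm}}/n)$ and $K=\lfloor\kappa D/\mathcal L\rfloor$.

Suppose that $K\ge1$. Use (4.1) with $A=0$, $a=\tau B$ and $\nu=\sigma^2/(6a^2)$, and put $\lambda=n\nu=Dn/(6n_{\mathsf{erm}})$. If $n/n_{\mathsf{erm}}$ is sufficiently small, then $K\ge\kappa D/(2\mathcal L)\ge2\lambda$. Also $\lambda/(2K)\ge n/n_{\mathsf{erm}}\ge e^{-\mathcal L}$.

Each sample mean has the form $\frac an\sum_tw_t(J_t-\nu)$. Here $w_t\ge0$, $\sum_tw_t=n$, and $w_t=1$ for at least $n-2q+2\ge n/2$ indices. Hence

$$
\mathbf P\Big(\bar Y_i\ge\frac{aK}{2n}\Big)\ge\mathbf P\big(\operatorname{Poisson}(\lambda/2)\ge K\big)\ge e^{-\lambda/2}\Big(\frac\lambda{2K}\Big)^K\ge e^{-2\kappa D}.
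$$

By independence, some coordinate reaches this level with probability at least

$$
\tfrac12\min\{1,2^de^{-2\kappa D}\}\ge\tfrac12\delta^{2\kappa}>\delta.
$$

If $K=0$, use (4.1) with $a=0$ and $A=Bq^{3/2}/2$. Then $\bar Y_1$ is Gaussian with variance $2A^2\sum_i\varphi_i^2/n^2\ge(B\tau/6n)^2$. With probability greater than $0.3$, we have $|\bar Y_1|\ge B\tau/(6n)\ge\kappa B\tau D/(6n\mathcal L)$.

In both cases, with probability greater than $\delta$ the error is at least

$$
\frac{cB\tau D}{n\mathcal L}=c\,\sigma\sqrt{\frac Dn}\cdot\frac{\sqrt{n_{\mathsf{erm}}/n}}{\mathcal L},
$$

which proves (b). ∎
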